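# The price of robustness when borrowing from secondary endpoints in randomized controlled trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials are often too small for their most relevant endpoint. Wolf, Koopmeiners and Vock (2025) recover precision by linking the primary endpoint to secondary endpoints through a linear Gaussian one-factor model, but their confidence intervals can undercover when that model is wrong. We determine how much of their gain survives when coverage must hold uniformly over nonparametric versions of the model. Let $\gamma$ be the treatment effect on the factor. If the loadings are unknown functions with $s$ bounded derivatives, there is a sharp threshold: the whole gain can be kept when $\sqrt n|\gamma|\ll(\log n)^{s/2}$, and none of it when $\sqrt n|\gamma|\gg(\log n)^{s/2}$. If instead the secondary endpoints are recorded on unknown nonlinear scales, a gain survives at every effect size, and the smallest possible variance cost is of exact order $\gamma^6$ as $\gamma\to0$. Both answers come from explicit intervals and matching lower bounds. At the Gaussian simulation design of Wolf et al., the second interval keeps at least 99.4% of the parametric reduction in asymptotic variance.

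## 1 Introduction

In a randomized controlled trial (RCT), the difference in means is valid under almost no assumptions. It may also be too imprecise to be useful, especially for a rare endpoint or a small subgroup. Since trials record several related endpoints, it is natural to ask whether the others can sharpen the primary analysis.

Wolf, Koopmeiners and Vock (2025) showed that they can. Their structural equation model (SEM) lets treatment act on all endpoints through one Gaussian latent variable. In a trial of very low nicotine content cigarettes, two biomarkers reduced the standard error of the estimated effect on abstinence by 27%. To guard against misspecification, they averaged the SEM estimator with the difference in means. Their guarantees are pointwise, however, and undercoverage remains in their simulations and in their covariate-adjusted extension (Wolf et al., 2026). This is a familiar difficulty of inference after model selection (Leeb and Pötscher, 2005).

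The SEM combines two kinds of assumption. The first is scientific: the endpoints measure one underlying state, and treatment acts through it. The second concerns functional form: loadings are linear, distributions are Gaussian, and each biomarker has been given the right transformation. An investigator may be able to defend the first, but seldom the second. We ask how much of the gain remains when intervals must be uniformly valid without the functional form.

The answer depends on where the nonlinearity enters. Nonlinearity applied before the measurement error is added costs nothing below a threshold effect size and costs the entire gain above it. Effects of order $n^{-1/2}$, for which trials are powered, lie below the threshold. Nonlinearity applied after the error is added costs only a sixth-order term.

The closest work beyond that of Wolf et al. is Fu and Green (2025), who drop normality but keep linear measurements. Our unknown scales are bridge functions in the sense of Miao et al. (2018), and Fu and Green (2026) use such functions to align measurements of a latent outcome. Orthogonal moments for bridge functions are developed by Cui et al. (2024) and Bennett et al. (2023), and the link between overidentification and efficiency by Chen and Santos (2018). We also borrow compactness as a regularizer (Newey and Powell, 2003), unions over a nuisance confidence set (Berger and Boos, 1994), bias-aware intervals (Armstrong and Kolesár, 2018), and the Fourier methods of deconvolution (Fan, 1991). To our knowledge, neither the threshold nor the sixth-order law has appeared before.

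Section 2 presents the models, intervals and theorems. Section 3 evaluates the cost numerically, Section 4 treats categorical primary endpoints, and Section 5 discusses limitations.

## 2 Approaches to Robust Joint Modeling

### 2.1 Notation and Preliminaries

We observe $n$ independent copies of $(A,Y)\sim F$, where $Y=(Y_1,\ldots,Y_P)^T$, $P\ge3$ and $\Pr(A=1)=1/2$. Put $\xi=2A-1$. The effect on endpoint $j$ is $\tau_j=\mathrm E(2\xi Y_j)$, and the estimand is $\tau_1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(F)$. The difference in means has influence function $\varphi=2\xi\{Y_1-\mathrm E(Y_1|A)\}$ and asymptotic variance $V_{\rm Sat}=\|\varphi\|^2$.

The Gaussian SEM is
$$Y_j=\nu_j+\lambda_j(\eta+e_j),\qquad \eta|A\sim N(\gamma A,1),\qquad e_j\sim N(0,v_j),\tag{1}$$
where the errors are independent of each other and of $(A,\eta)$. We assume $\lambda_j\ne0$ and $v_j>0$, and write $\Sigma=\mathrm{Var}(Y|A)$. The maximum likelihood estimator of $\tau_1$ has asymptotic variance $V_{\rm SEM}(\gamma)$. With $\iota=\sum_jv_j^{-1}$,
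$$V_{\rm Sat}=4\lambda_1^2(1+v_1),\qquad V_{\rm SEM}(0)=\frac{4\lambda_1^2}{\lambda^T\Sigma^{-1}\lambda}=4\lambda_1^2(1+1/\iota).$$

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. An interval $I$ is **honest** over a class $\mathcal M$ if
$$\liminf_n\inf_{F\in\mathcal M}\Pr\nolimits_F(\tau_1\in I)\ge1-\alpha.$$
It **attains variance $V$** along a sequence of laws $F_n$ if its length satisfies $\sqrt n|I|\le2z\sqrt V+o_p(1)$ under $F_n$. We seek the smallest variance that an honest interval can attain when (1) happens to be true.

Both of our intervals set aside a pilot sample of size $n_0=\lceil n(\log n)^{-1/4}\rceil$, with empirical mean $\mathbb P_0$. The *Wald interval* for a variable $T$ from $m$ observations means
$$\bar T\pm z\{\widehat{\rm sd}(T)+1/\log n\}/\sqrt m.$$
The *default interval* is the Wald interval for $2\xi(Y_1-\mathbb P_0Y_1)$ outside the pilot sample. It attains $V_{\rm Sat}$.

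### 2.2 Nonlinear Loading Model

Fix an integer $s\ge1$ and a constant $L\ge1$. The class $\mathcal N_s$ consists of the laws with $\mathrm EY_j^4\le L$ for which there is a scalar latent variable $\eta$ satisfying three conditions.

- **(N1)** The variables $A,Y_1,\ldots,Y_P$ are independent given $\eta$. Each loading $m_j(\eta)=\mathrm E(Y_j|\eta)$ has derivatives of orders $1,\ldots,s$ on $\mathbb R$ bounded by $L$.
- **(N2)** For $l=2,3$, we have $|m_l'|\ge1/L$. The error $Y_l-m_l(\eta)$ is independent of $\eta$, and its characteristic function has modulus at least $L^{-1}e^{-Lt^2}$.
- **(N3)** The latent laws $Q_0,Q_1$ in the two arms satisfy $\chi^2(Q_1,Q_0)^{1/2}\le L\max_j|\tau_j|$.

The loadings, error laws and latent laws are unknown, and the primary endpoint may be of any type. Condition (N3) says that treatment does not reshape the latent distribution much more than it moves the endpoint means.

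We construct an interval $I_{\mathcal N}$ as follows.

1. Let $l(2)=3$ and $l(j)=2$ for $j>2$. Look for contrasts $U_j=Y_1-c_j'-c_jY_j$, $j\ge2$, with coefficients in $[-L,L]$, such that
$$\sup_{|t|\le\log n}\left|\mathbb P_0\{(1-A)U_je^{itY_{l(j)}}\}\right|\le n^{-1/3}.\tag{2}$$
2. Put $\bar\tau=\max_j|\mathbb P_0(2\xi Y_j)|+n^{-1/2}(\log n)^{1/4}$ and $\varepsilon=C_0(\log n)^{-s/2}\bar\tau$, where $C_0=C_0(P,s,L)$ is the constant in (B.2). If (2) has no solution or $\varepsilon>n^{-1/2}$, report the default interval.
3. Otherwise choose $\beta\in[0,1]^{P-1}$ to minimize the pilot variance of $G=Y_1-\sum_{j\ge2}\beta_jU_j$. Report the Wald interval for $2\xi(G-\mathbb P_0G)$ outside the pilot sample, widened by $\varepsilon$ on each side.

### 2.3 Unknown Scale Model

Now suppose that the first $K$ endpoints, $2\le K\le P$, measure the same quantity after unknown rescalings $b_j$, with $b_1(y)=y$. Precisely, we assume
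$$\mathrm E\{b_j(Y_j)-b_k(Y_k)\mid A,Y_{-jk}\}=0,\qquad1\le j<k\le K,\tag{3}$$
where $Y_{-jk}$ denotes the other endpoints. This holds whenever $A,Y_1,\ldots,Y_P$ are independent given a latent variable and $\mathrm E\{b_j(Y_j)|\eta\}=\mathrm E(Y_1|\eta)$. The latent variable may have any dimension, treatment may change its law arbitrarily, and the errors may be heteroscedastic.

Fix envelope functions $B_j\ge1$ and let $\|f\|_{BV}$ be the supremum of $|f|$ plus the total variation of $f$. The candidate rescalings form the set
$$\mathcal B=\{c=(c_1,\ldots,c_K):c_1(y)=y,\ \|c_j/B_j\|_{BV}\le1\text{ for }j\ge2\}.$$
For example, $B_j=2$ admits every monotone map into $[0,1]$. The class $\mathcal S$ consists of the laws with $\mathrm EY_1^4\le L$ and $\mathrm EB_j(Y_j)^4\le L$ that satisfy (3) for some $b\in\mathcal B$. We call $F$ *identified* if this $b$ is unique up to null sets.

An *instrument* is a collection $w=(w_{jk})$ of functions of $(A,Y_{-jk})$ of the form $w_{jk}(y)=\mu_{jk}\{t:t\le y\}$, where $\mu_{jk}$ is a finite signed measure on $[-\infty,\infty)^{P-1}$. Let $\|w\|_V$ be the infimum of the summed total variations of such measures. Define
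$$\rho_w(c)=\sum_{j<k\le K}w_{jk}(A,Y_{-jk})\{c_j(Y_j)-c_k(Y_k)\},\qquad T_w(c)=2\xi(Y_1-\mathbb P_0Y_1)-\rho_w(c).$$
By (3), $T_w(b)$ has mean $\tau_1$ for every $w$. We call $w$ *balanced* if $\mathrm E\rho_w(c)=0$ for every $c\in\mathcal B$, so that an incorrect rescaling causes no bias. Put
$$V^*(F)=\inf_{w\text{ balanced}}\|\varphi-\rho_w(b)\|^2\le V_{\rm Sat}.$$

Fix $\kappa_0\in(0,1/4]$. We construct an interval $I_{\mathcal S}$ as follows.

1. Let $\mathcal C=\{c\in\mathcal B:\sup_{\|w\|_V\le1}|\mathbb P_0\rho_w(c)|\le n^{-1/3}\}$. Let $d$ be $1/\log n$ plus the largest $L^2(\mathbb P_0)$ diameter of a coordinate of $\mathcal C$, and put $\kappa=d^{1/6}$. If $\mathcal C$ is empty or $\kappa>\kappa_0$, report the default interval. Otherwise pick any $\hat b\in\mathcal C$.
2. Take $n_1=\lceil\kappa n\rceil$ further observations, with empirical mean $\mathbb P_1$. Choose $\hat w$ to minimize their sample variance of $T_w(\hat b)$ subject to
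$$\|w\|_V\le1/\kappa,\qquad\sup_{c,c'\in\mathcal C}|\mathbb P_1\rho_w(c-c')|\le\kappa/\sqrt n.\tag{4}$$
3. From the remaining $n_2$ observations, with empirical mean $\mathbb P_2$, report the convex hull of the Wald intervals for $T_{\hat w}(c)$ over $c\in\mathcal C$.

### 2.4 Theoretical Large Sample Results

Proofs are given in Appendices A–D. Our first result locates the threshold for nonlinear loadings.

**Theorem 1 (Threshold under nonlinear loadings).** *The interval $I_{\mathcal N}$ is honest over $\mathcal N_s$. Let $F_n$ follow (1) with fixed $(\nu,\lambda,v)$ and a bounded sequence $\gamma_n$, and let $L$ be sufficiently large. The smallest variance attained along $F_n$ by any interval that is honest over $\mathcal N_s$ is*
$$\begin{cases}V_{\rm SEM}(0)&\text{if }\sqrt n|\gamma_n|/(\log n)^{s/2}\to0,\\ V_{\rm Sat}&\text{if }\sqrt n|\gamma_n|/(\log n)^{s/2}\to\infty.\end{cases}$$
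*The interval $I_{\mathcal N}$ attains both values. If (N3) is removed from the class, the smallest variance is $V_{\rm Sat}$ for every bounded sequence $\gamma_n$.*

Gaussian errors hide oscillations in $\eta$ whose frequency is a large multiple of $\sqrt{\log n}$. One hidden oscillation in the primary loading and another in the treated latent density multiply to imitate a direct treatment effect. Smoothness limits the first amplitude to order $(\log n)^{-s/2}$, and (N3) limits the second to order $\gamma_n$. The threshold is where their product reaches $n^{-1/2}$.

Our second result shows that unknown scales impose no such limit on the effect size.

**Theorem 2 (Honest inference under unknown scales).**

*(a) The interval $I_{\mathcal S}$ is honest over all of $\mathcal S$, including its unidentified laws.*

*(b) At every identified $F\in\mathcal S$, it attains variance $V^*(F)$.*

*(c) There is a constant $C=C(P,L)$ such that, for every $t>0$,*
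$$\limsup_n\sup_{F\in\mathcal S}\Pr\nolimits_F\left(\sqrt n|I_{\mathcal S}|>2z\sqrt{V_{\rm Sat}}+t\right)\le C\kappa_0/t.$$

*(d) If $F$ satisfies the moment bounds but $F\notin\mathcal S$, then $I_{\mathcal S}$ equals the default interval with probability tending to one.*

Recovering $b$ from (3) is an ill-posed inverse problem, but the theorem requires no convergence rate for it. The observed diameter $d$ sets all the tuning.

Our third result compares $V^*$ with the parametric bound.

**Theorem 3 (Sixth-order cost of unknown scales).** *Let $F$ follow (1) with fixed $(\nu,\lambda,v)$. Take $K=P$ and $B_j(y)=B(1+|y|)$, with $B$ and $L$ sufficiently large. There are positive constants $C_1,C_2,\gamma_0$, depending only on $(\lambda,v)$, for which the following hold.*

*(a) For every $\gamma$, the law $F$ is identified and*
$$V_{\rm SEM}(\gamma)\le V^*(F)\le V_{\rm SEM}(\gamma)+C_1\gamma^6,\qquad V^*(F)<V_{\rm Sat}.$$

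*(b) If $|\gamma|\le\gamma_0$, no interval that is honest over $\mathcal S$ attains a variance below $V_{\rm SEM}(\gamma)+C_2\gamma^6$ at $F$.*

*(c) If $P=3$ and $\delta=\gamma^2\{1+\max(v_2,v_3)\}/4$, the share of the parametric gain that is kept satisfies*
$$\frac{V_{\rm Sat}-V^*(F)}{V_{\rm Sat}-V_{\rm SEM}(\gamma)}\ge1-\frac{4\delta^3}{3(1+\delta)^2}.\tag{5}$$

The exponent comes from the trapezoid rule. The treatment effect on a transformed endpoint is the integral of its average slope along the path from one arm to the other. Its within-arm covariances with the other endpoints measure that slope at the two ends of the path. The SEM's relation between means and covariances therefore survives a transformation up to an error of order $\gamma^3$, and removing this error costs its square in variance.

## 3 Numerical Comparison

The Gaussian simulations of Wolf et al. (2025) use the reference design $\lambda=(0.5,0.7,0.6)^T$ with unit within-arm variances and $\gamma=0.5$. Here $V_{\rm Sat}=4$. The table evaluates (5) and (D.5) for these loadings. Its entries are asymptotic values and bounds, not simulation estimates.

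| $\gamma$ | $V_{\rm SEM}$ | Upper bound on $V^*$ | Share of gain kept |
|---|---|---|---|
| 0 | 1.539 | 1.539 | 100% |
| 0.50 | 1.834 | 1.845 | at least 99.4% |
| 0.75 | 2.112 | 2.190 | at least 95.8% |
| 1.00 | 2.397 | 2.647 | at least 84.4% |

At $\gamma=0.5$, the SEM multiplies the effective sample size by 2.18. The interval $I_{\mathcal S}$ multiplies it by at least 2.16.

## 4 Application to Categorical Primary Endpoints

The tobacco trial paired a binary primary endpoint with log-transformed biomarkers. To cover this setting, let $Y^*$ follow (1) and observe $Y_j=H_j(Y_j^*)$. Here $H_1$ is bounded, nondecreasing and nonconstant, and the other $H_j$ are continuous and strictly increasing. All are unknown. Suppose $v_2\le v_1$, so that one biomarker is at least as reliable as the variable underlying the primary endpoint.

Take $K=2$ and a sufficiently large constant envelope. With an independent $e'\sim N(0,v_1-v_2)$, define
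$$b_2(Y_2)=\mathrm E[H_1\{\nu_1+\lambda_1(\eta+e_2+e')\}\mid Y_2].$$
This function is bounded and monotone, and it satisfies (3) because $e_2+e'$ has the law of $e_1$. It is the only solution, since the laws of $Y_2^*$ given $(A,Y_3)$ form a complete Gaussian location family.

Appendix D constructs an instrument $\tilde g_3$ with $\mathrm E(\tilde g_3|\eta)=0$ and $\xi\tilde g_3>0$. It is balanced here as well, and
$$\langle\varphi,\{Y_1-b_2(Y_2)\}\tilde g_3\rangle=2\mathrm E\{\xi\tilde g_3\mathrm{Var}(Y_1|\eta)\}>0.$$
Hence $V^*<V_{\rm Sat}$ at every effect size, although neither the link nor the biomarker transformations are specified.

The gain can be arbitrarily large for a rare endpoint. Let $Y_1$ be binary with prevalence $p$, and suppose $\gamma=0$ and $v_2<v_1$. The instrument $2\xi$ is balanced, so $V^*\le4\mathrm Eb_2(Y_2)^2$. This expectation is the probability that two standard normal variables with correlation $(1+v_2)/(1+v_1)<1$ both exceed $\Phi^{-1}(1-p)$. That probability is $o(p)$, so $V^*/V_{\rm Sat}\to0$ as $p\to0$.

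## 5 Discussion

The gain found by Wolf et al. does not depend on assuming linearity or normality, provided the effect is small enough or the endpoints share a common scale. Some protection is nevertheless needed. At a fixed small nonzero effect, Theorems 1 and 3 show that an interval of asymptotically parametric length is honest over neither class. This includes any interval based on model averaging that achieves that length.

Both classes retain the assumption that treatment has no separate effect on the primary endpoint. The Gaussian submodel in Appendix B shows that allowing such an effect removes every honest gain, in the sense of Section 2.1. The protection in Theorem 2(d) is therefore only pointwise.

Our results are asymptotic. The sample splits and tuning constants were chosen for the proofs, and we make no claim about performance with a few hundred participants. The matching lower bounds are proved at the Gaussian SEM, and we have not shown that $V^*$ is optimal at other laws. The sixth-order calculation uses equal allocation. Finally, the condition $v_2\le v_1$ in Section 4 is a real restriction, which the binary simulation design of Wolf et al. narrowly misses.

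## A Preliminary Lemmas

Throughout, $C$ denotes a constant that does not depend on $n$. Expectations of fitted functions hold the fitting data fixed. Suprema are understood in outer probability where necessary, and minimizers may be measurable selections within $1/n$ of the minimum.

**Lemma A.1.** *Let $m\ge n/2$. Uniformly over variables $T$ with $\|T\|_4\le C\log n$, the Wald interval covers $\mathrm ET$ with probability at least $1-\alpha-o(1)$.*

*Proof.* Let $\sigma$ be the standard deviation of $T$. The sample variance has error $O_p(n^{-1/2}\log^2n)$, so $\widehat{\rm sd}(T)+1/\log n\ge\sigma$ with probability tending to one. If $\sigma\ge(\log n)^{-2}$, the Berry–Esseen error is $O(n^{-1/2}\log^9n)$. Otherwise Chebyshev's inequality bounds noncoverage by $(z\log n)^{-2}$. ∎

**Lemma A.2.** *Let $G_{n,h}$, $h\in\mathbb R$, be laws with $G_{n,0}=F_n$. Suppose that, for some $V_0>0$ and each $h$:*

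- *the sample log likelihood ratio is $hS_n-h^2V_0/2+o_p(1)$ under $F_n$, where $S_n\to N(0,V_0)$ in distribution;*
- *$\sqrt n\{\tau_1(G_{n,h})-\tau_1(F_n)\}\to hV_0$;*
- *$G_{n,h}$ is within $o(n^{-1/2})$ of a member of $\mathcal M$, both in Hellinger distance and in $\tau_1$.*

*If an interval that is honest over $\mathcal M$ attains variance $V$ along $F_n$, then $V\ge V_0$.*

*Proof.* By contiguity, the length bound holds under every $G_{n,h}$. By the third condition, the sample law under $G_{n,h}$ is within $o(1)$ in total variation of one from $\mathcal M$. Thus the midpoint $\hat\tau$ of the interval satisfies, for every $h$ and $\epsilon>0$,
$$\limsup_n\Pr\nolimits_{G_{n,h}}\left(\sqrt n|\hat\tau-\tau_1|>z\sqrt V+\epsilon\right)\le\alpha.$$
The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the supremum over $h$ of these limits below by $\Pr\{|N(0,V_0)|>z\sqrt V+\epsilon\}$. Let $\epsilon\to0$. ∎

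## B Proof of Theorem 1

### B.1 Honesty

Consider $Z(t)=(\mathbb P_0-\mathrm E)\{(1-A)Y_je^{itY_l}\}$, and the same process with $Y_j$ replaced by 1. Bounding the supremum by $|Z(0)|+\int|Z'|$ and using the fourth moments gives
$$\mathrm E\sup_{|t|\le\log n}|Z(t)|\le Cn_0^{-1/2}\log n=o(n^{-1/3}).$$
With probability tending to one uniformly over $\mathcal N_s$, every solution of (2) therefore satisfies its population version with bound $2n^{-1/3}$. By Chebyshev's inequality, we may also assume that $\max_j|\tau_j|\le\bar\tau$ and that the pilot means are bounded. We work on this event.

Fix $j$ and put $l=l(j)$. Write $\mathrm E(U_j|\eta)=f(x)$ with $x=m_l(\eta)$, and let $\mu$ be the control-arm law of $x$. By (N1) and (N2), the derivatives of $f$ of orders $1,\ldots,s$ are bounded by $C$. The moment bounds then give $|f(x)|\le C(1+|x|)$ and $\int x^4d\mu\le C$.

By conditional independence, the population moment in (2) is half the product of $\int fe^{itx}d\mu$ and the characteristic function of the error in $Y_l$. Hence
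$$\left|\int f(x)e^{itx}d\mu\right|\le Cn^{-1/4}\quad\text{for }|t|\le\omega:=\{\log n/(12L)\}^{1/2}.\tag{B.1}$$

Let $\tilde f(x)=f(x)\chi(xn^{-1/16})$, where $\chi$ is a smooth cutoff equal to 1 on $[-1,1]$ and 0 outside $[-2,2]$. Then
$$\|\tilde f^{(s)}\|_\infty\le C,\qquad\int|\tilde f|\,dx\le Cn^{1/8},\qquad\int|f(f-\tilde f)|\,d\mu\le Cn^{-1/8}.$$
Take a Schwartz kernel $\Lambda$ whose Fourier transform equals 1 near zero and is supported in $[-1,1]$. Put $f_\omega=\tilde f*\omega\Lambda(\omega\,\cdot)$. Taylor's theorem gives $\|\tilde f-f_\omega\|_\infty\le C\omega^{-s}$. Fourier inversion and (B.1) give $|\int ff_\omega\,d\mu|\le C\omega n^{-1/8}$. Combining these bounds,
$$\|f\|_{L^2(\mu)}^2\le C\omega^{-s}\|f\|_{L^2(\mu)}+C\omega n^{-1/8}.$$
It follows that $\|f\|_{L^2(\mu)}\le C(\log n)^{-s/2}$ for large $n$.

By Cauchy–Schwarz, the treatment effect on $U_j$ is at most $\|f\|_{L^2(\mu)}\chi^2(Q_1,Q_0)^{1/2}$ in absolute value. Summing over $j$ and using (N3),
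$$|\mathrm E(2\xi G)-\tau_1|\le C_0(\log n)^{-s/2}\bar\tau=\varepsilon.\tag{B.2}$$
All choices depend only on the pilot sample. Applying Lemma A.1 conditionally on that sample proves honesty.

### B.2 Attained variances

Suppose $\sqrt n|\gamma_n|/(\log n)^{s/2}\to0$. Then $\sqrt n\varepsilon\to_p0$. The contrasts $U_j=\lambda_1(e_1-e_j)$ satisfy (2) with probability tending to one.

The control-arm law is a fixed Gaussian law. Taking $t=0$ and $t=1$ in (2) forces $\mathrm E(U_j|A=0)$ and $\mathrm{Cov}(U_j,Y_{l(j)}|A=0)$ to zero, so every solution converges to these contrasts. The variance of $G$ therefore converges to
$$\min_\beta\lambda_1^2\Big\{1+\Big(1-\sum_{j\ge2}\beta_j\Big)^2v_1+\sum_{j\ge2}\beta_j^2v_j\Big\}=\lambda_1^2(1+1/\iota).$$
Thus $I_{\mathcal N}$ attains $V_0=V_{\rm SEM}(0)$. Adding $hn^{-1/2}\xi V_0\lambda/(2\lambda_1)$ to the conditional mean of $Y$ stays within (1) and satisfies Lemma A.2, so no smaller variance is possible.

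If instead $\sqrt n|\gamma_n|/(\log n)^{s/2}\to\infty$, then $\sqrt n\varepsilon\to_p\infty$. The procedure reports the default interval and attains $V_{\rm Sat}$.

### B.3 Lower bound above the threshold

Let $\theta=\lambda_1^2v_1$ and $t=h/\sqrt n$. Define $G_{n,h}$ by adding $2t\xi\Sigma_{\cdot1}$ to the conditional mean under $F_n$. This Gaussian family has score $\varphi$ and satisfies the first two conditions of Lemma A.2 with $V_0=V_{\rm Sat}$. It remains to verify the third.

Let $F'$ be the SEM with intercept $\nu'=\nu-2t\Sigma_{\cdot1}$ and effect $\gamma'=\gamma_n+4t\lambda_1$. Then $G_{n,h}$ is $F'$ with a direct effect $\Delta=4t\theta$ added to $Y_1$ in the treated arm. Under $F'$, the law of $\eta$ given $(A,Y)$ is Gaussian with variance $v_*=1/(1+\iota)$. Put
$$\omega=\sqrt{2\log n/v_*},\qquad r_n=\sqrt n|\gamma_n|\omega^{-s},\qquad a=\omega^{-s}r_n^{-1/2},\qquad a'=2\Delta/a.$$
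Since $r_n\to\infty$, we have $a=o(\omega^{-s})$ and $a'=o(|\gamma_n|)$.

Let $\epsilon=Y_1-\nu_1'-\lambda_1\eta$, and let $k(\epsilon)$ be $\epsilon/\theta$ clipped to $[-1/a,1/a]$. Define $\tilde F$ by multiplying the joint density of $(A,\eta,Y)$ under $F'$ by
$$\{1+a\cos(\omega\eta)k(\epsilon)\}\{1+Aa'\cos(\omega\eta)\}/Z_A,\tag{B.3}$$
where $Z_0=1$ and $Z_1=1+O(1/n)$ normalize the arms.

Because $k$ is odd, the first factor changes only the law of $Y_1$ given $\eta$. It adds $a\cos(\omega\eta)\mathrm E\{\epsilon k(\epsilon)\}$ to $m_1$, and the first $s$ derivatives of this term tend to zero uniformly. The second factor changes only $Q_1$. It leaves $\chi^2(Q_1,Q_0)^{1/2}\le C|\gamma_n|$ for large $n$, with $C$ independent of $h$, and $\tau_2=\lambda_2\gamma_n\{1+o(1)\}$. The multiplier (B.3) is eventually at most 5, so the moment bounds also hold. Thus $\tilde F\in\mathcal N_s$ for large $n$.

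The observed likelihood ratio $d\tilde F/dF'$ is the conditional expectation of (B.3) given $(A,Y)$. Since $a^{-2}\gg\log n$, replacing $k(\epsilon)$ by $\epsilon/\theta$ changes it by $o(1/n)$ in $L^4(F')$. For $q=1,2$, the Gaussian conditional law gives
$$|\mathrm E(e^{iq\omega\eta}|A,Y)|\le1/n,\qquad|\mathrm E(\epsilon e^{iq\omega\eta}|A,Y)|\le\{|\mathrm E(\epsilon|A,Y)|+C\omega\}/n.$$
Expanding (B.3) with $\cos^2(\omega\eta)=\{1+\cos(2\omega\eta)\}/2$, we obtain
$$\frac{d\tilde F}{dF'}=1+\frac{A\Delta}{\theta}\mathrm E(\epsilon|A,Y)+O_{L^4}(\omega/n).$$

The ratio $dG_{n,h}/dF'=\mathrm E[\exp\{A\Delta\epsilon/\theta-A\Delta^2/(2\theta)\}\mid A,Y]$ has the same expansion, and its reciprocal is bounded in $L^2(F')$. The inequality $(\sqrt p-\sqrt q)^2\le(p-q)^2/q$ and Cauchy–Schwarz now show that $\tilde F$ and $G_{n,h}$ are within $O(\omega/n)$ in Hellinger distance. Their values of $\tau_1$ differ by the same order. Lemma A.2 gives the lower bound $V_{\rm Sat}$.

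If (N3) is removed, we need only $a'\to0$. The same construction with $r_n=\log n$ then works for every bounded $\gamma_n$, and the default interval attains the bound. ∎

## C Proof of Theorem 2

### C.1 Empirical process bounds

Under any probability measure, a ball in $\|\cdot\|_{BV}$ has $L^2$ bracketing entropy at most $C/\epsilon$ (van der Vaart, 1998, Example 19.11). Orthants have polynomial bracketing numbers. The bound $C/\epsilon$ therefore also holds for products of a fixed number of such functions and a fixed weight $h$ with $\|h\|\le C$, by forming the brackets under the measure proportional to $h^2dF$.

Write $\mathbb G_m$ for the empirical process of $m$ observations. The bracketing maximal inequality (ibid., Corollary 19.35) gives $\mathrm E\sup|\mathbb G_m|\le C$ for each such class. Its local form (ibid., Lemma 19.34) says that if all members have norm at most $d\le1$ and envelope $H$, then this entropy bound yields
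$$\mathrm E\sup|\mathbb G_m|\le C\sqrt d+C\sqrt m\,\mathrm E\big[H\,1\{H>\sqrt m\,d^{3/2}/C\}\big].$$
Apply this to $u_j(Y_j)1_Q$, where $u\in\mathcal B-\mathcal B$, $\|u_j\|\le d$ and $Q$ is an orthant. The envelope $2B_j$ has a bounded fourth moment, so
$$\mathrm E\sup|\mathbb G_m(u_j1_Q)|\le C(\sqrt d+m^{-1}d^{-9/2}).\tag{C.1}$$
Every instrument is a signed mixture of orthant indicators. These bounds therefore transfer to $\rho_w$ with a factor $\|w\|_V$, and the global bound transfers to its square with a factor $\|w\|_V^2$.

### C.2 Coverage

By the global bound, with probability tending to one uniformly over $\mathcal S$:

- $b\in\mathcal C$;
- every coordinate of $\mathcal C$ has $L^2(F)$ diameter at most $d$;
- $|\mathbb P_0Y_1-\mathrm EY_1|\le1/\log n$.

We work on this pilot event. If the default interval is selected, Lemma A.1 applies directly. Otherwise condition on the first two subsamples. The variable $T_{\hat w}(b)$ has mean $\tau_1$ and $L^4$ norm at most $C/\kappa\le C\log n$. Its Wald interval is contained in $I_{\mathcal S}$, and $n_2\ge n/2$ for large $n$. Lemma A.1 proves (a).

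### C.3 Length

Suppose the default is not selected. For $i=1,2$, put
$$\Delta_i=\sqrt n\sup\{|(\mathbb P_i-\mathrm E)\rho_w(c-c')|:\|w\|_V\le1/\kappa,\ c,c'\in\mathcal C\}.$$
Since $d=\kappa^6\ge1/\log n$ and $n_i\ge\kappa n$, inequality (C.1) gives
$$\mathrm E(\Delta_i\mid\text{pilot})\le C\kappa^{-1/2}\kappa^{-1}\kappa^3=C\kappa^{3/2}.\tag{C.2}$$
By (4), the centers of the Wald intervals in step 3 differ by at most $(\kappa+\Delta_1+\Delta_2)/\sqrt n$.

Uniformly over $c\in\mathcal B$ and $\|w\|_V\le1/\kappa$, the sample variance of $T_w(c)$ in subsample $i$ has error $O_p(\kappa^{-2}n_i^{-1/2})=o_p(1)$. For $c\in\mathcal C$, we also have $\|T_w(c)-T_w(b)\|\le2d/\kappa=2\kappa^5$. Because $\hat w$ minimizes the sample variance, every $w$ satisfying (4) gives
$$\sqrt n|I_{\mathcal S}|\le2z\sqrt{n/n_2}\,\{\|\varphi-\rho_w(b)\|+C\kappa^5+o_p(1)\}+\kappa+\Delta_1+\Delta_2.\tag{C.3}$$
The remainder is uniform over $\mathcal S$, and $\sqrt{n/n_2}\le1+C\kappa+o(1)$. Taking $w=0$ and applying Markov's inequality to (C.2) proves (c).

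### C.4 Identified laws and laws outside the model

By Helly's selection theorem and dominated convergence, $\mathcal B$ is compact in $L^2(F)$. The function $\Psi(c)=\sup_{\|w\|_V\le1}|\mathrm E\rho_w(c)|$ is continuous on $\mathcal B$ and vanishes exactly at the solutions of (3). With probability tending to one, $\Psi\le2n^{-1/3}$ on $\mathcal C$.

If $F\notin\mathcal S$, then $\min_{\mathcal B}\Psi>0$. The set $\mathcal C$ is thus empty with probability tending to one, which proves (d).

If $F$ is identified, compactness forces the diameter of $\mathcal C$ to zero, so $\kappa\to_p0$. A fixed balanced $w$ satisfies (4) whenever $\|w\|_V\le1/\kappa$ and $\Delta_1\le\kappa$. By (C.2), this has probability tending to one. Substituting $w$ into (C.3) and taking the infimum over balanced instruments proves (b). ∎

## D Proof of Theorem 3

Equation (3) holds with $b_j(y)=\nu_1+\lambda_1(y-\nu_j)/\lambda_j$. Choose $B$ so that $\|b_j/B_j\|_{BV}<1$. For $j\ge2$, the difference $u_j$ of two solutions satisfies $\mathrm E\{u_j(Y_j)|A,Y_l\}=0$ for any $l\notin\{1,j\}$. Completeness of the Gaussian location family gives $u_j=0$, so $F$ is identified.

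### D.1 The parametric correction

Write $X_j=(Y_j-\mathrm EY_j)/\lambda_j=\gamma\xi/2+\zeta+e_j$, where $\zeta\sim N(0,1)$ is independent of $\xi$ and the errors. Put $x=\gamma^2/4$ and
$$g_l=(1+x)\xi-\gamma X_l/2=\xi-\gamma(\zeta+e_l)/2.$$
Then $\mathrm Eg_l=\mathrm E(\eta g_l)=0$. For an array $(a_{jl})$ with zero diagonal and $\sum_ja_{jl}=0$ for each $l$, define
$$\psi_a=\sum_{j,l}a_{jl}X_jg_l=(\xi-\gamma\zeta/2)\sum_ja_je_j-\frac\gamma2\sum_{j<l}\sigma_{jl}e_je_l,\tag{D.1}$$
where $\sigma_{jl}=a_{jl}+a_{lj}$ and $a_j=\sum_la_{jl}=\sum_l\sigma_{jl}$.

Each $\psi_a$ lies in the score space of the saturated Gaussian model. It is also orthogonal to the score space $\mathcal T$ of (1). To see this, move the parameters of (1) by $O(t)$ while holding $\psi_a$ fixed as a function of the data. The mean of $\sum_ja_{jl}X_j$ given $(\eta,A,Y_l)$ becomes $O(t)+O(t)\eta$, so the mean of $\psi_a$ is $O(t^2)$.

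Every symmetric $\sigma$ with zero diagonal and zero total arises in (D.1), by taking $a_{jl}=\sigma_{jl}/2+(a_j-a_l)/(2P)$. For $\gamma\ne0$, the $\psi_a$ therefore span a space of dimension $P(P-1)/2-1$. The parameters of (1) are locally smooth functions of its means and covariance, so $\dim\mathcal T=3P+1$. These dimensions sum to $2P+P(P+1)/2$, the dimension of the saturated score space.

Since $\varphi$ is a saturated score, its projection $\psi$ onto the span of the $\psi_a$ satisfies
$$\varphi-\psi\in\mathcal T,\qquad\|\varphi-\psi\|^2=V_{\rm SEM}(\gamma).$$
Direct calculation gives
$$\|\varphi-\psi_a\|^2=V_{\rm Sat}-4\lambda_1v_1a_1+(1+x)\sum_jv_ja_j^2+x\sum_{j<l}v_jv_l\sigma_{jl}^2.\tag{D.2}$$

Any vector $(a_j)$ with zero sum can occur, by taking $\sigma_{jl}=(a_j+a_l)/(P-2)$ for $j\ne l$. Given $(a_j)$, the minimizing $\sigma$ is a linear function of it that does not involve $\gamma$. Since $\|\psi\|\le\|\varphi\|$, the coefficients of $\psi$ can be chosen bounded uniformly in $\gamma$. They are continuous at $\gamma=0$, where minimizing (D.2) gives $a_2=-2\lambda_1/(v_2\iota)\ne0$. The two projection identities extend to $\gamma=0$ by continuity.

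### D.2 Balanced instruments

Put $\delta_l=x(1+v_l)$ and define
$$W_l=(1+\delta_l)\xi-g_l=\delta_l\xi+\gamma(\zeta+e_l)/2,\qquad\tilde g_l=(1+\delta_l)(\xi-\tanh W_l).$$
Within each arm, $\tilde g_l$ is a bounded, continuous and monotone function of $Y_l$, so it is an admissible instrument. If $\gamma=0$, it equals $g_l=\xi$.

Suppose $\gamma\ne0$. Then $W_l|\xi\sim N(\delta_l\xi,\delta_l)$, so $\mathrm E(\xi|W_l)=\tanh W_l$. Moreover,
$$\eta-\gamma/2-\gamma W_l/(2\delta_l)=\zeta-(\zeta+e_l)/(1+v_l)$$
is independent of $(\xi,W_l)$. Hence $\mathrm E(\xi|W_l,\eta)=\tanh W_l$ and $\mathrm E(\tilde g_l|\eta)=0$. It follows that $\tilde g_l$ is orthogonal to every function of $Y_j$ for $j\ne l$. It is therefore balanced when used for any pair $j,k\ne l$.

We next show that $\tilde g_l$ is close to $g_l$. Their difference is a function of $W_l$ and is thus orthogonal to $\tilde g_l$. The marginal density of $W_l$ is $e^{-\delta_l/2}\cosh(w)$ times the $N(0,\delta_l)$ density. With $r=\delta_l/(1+\delta_l)$ and $Z\sim N(0,r)$, this gives
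$$\frac{\|\tilde g_l\|^2}{\|g_l\|^2}=(1+\delta_l)\,\mathrm E\,\mathrm{sech}^2W_l=\sqrt{1+\delta_l}\,e^{-\delta_l/2}\,\mathrm E\exp(Z^2/2-\log\cosh Z).$$
Applying $\log(1+y)\le y-y^2/2+y^3/3$ to the product formula for $\cosh$ shows that $\log\cosh t\le t^2/2-t^4/12+t^6/45$. By Jensen's inequality, the logarithm of the ratio is at least
$$\frac12\sum_{k\ge2}\Big(\frac1k-1\Big)r^k+\frac{r^2}4-\frac{r^3}3\ \ge\ -\frac{2r^3}{3(1-r)}.$$
Using $1-e^{-y}\le y$ and orthogonality,
$$\|g_l-\tilde g_l\|^2\le\frac{2\delta_l^3}{3(1+\delta_l)^2}\|g_l\|^2,\qquad\|g_l\|^2=1+\delta_l.\tag{D.3}$$

### D.3 Parts (a) and (c)

Let $w$ be balanced. Differentiate $\mathrm E_t\rho_w(b_t)=0$ along any smooth path in (1). Balance removes the term involving the derivative of $b_t$, so $\rho_w(b)\perp\mathcal T$. Consequently,
$$\|\varphi-\rho_w(b)\|^2=V_{\rm SEM}(\gamma)+\|\psi-\rho_w(b)\|^2.\tag{D.4}$$

Replace each $g_l$ in $\psi$ by $\tilde g_l$. The result $\tilde\psi$ is a linear combination of terms $(b_j-b_k)\tilde g_l$ with $j,k\ne l$, so it equals $\rho_w(b)$ for a balanced $w$. Independence, the bound on the coefficients and (D.3) give
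$$\|\psi-\tilde\psi\|\le\sum_l\Big\|\sum_ja_{jl}e_j\Big\|\,\|g_l-\tilde g_l\|\le C|\gamma|^3.$$
Also, $\langle\varphi,(e_1-e_2)\tilde g_3\rangle=2\lambda_1v_1\mathrm E(\xi\tilde g_3)\ne0$, so $V^*<V_{\rm Sat}$. This proves (a).

For $P=3$, we have $\sigma_{kl}=-a_j$ when $\{j,k,l\}=\{1,2,3\}$. Put $D_j=(1+x)v_j+xv_kv_l$. The quadratic part of (D.2) is $\sum_jD_ja_j^2$, and minimizing gives
$$\|\psi\|^2=V_{\rm Sat}-V_{\rm SEM}(\gamma)=\frac{4\lambda_1^2v_1^2}{D_1+D_2D_3/(D_2+D_3)}.\tag{D.5}$$
At the minimum, $a_2$ and $a_3$ have the same sign, and $\psi=\psi'+\psi''$ with
$$\psi'=-a_2(e_1-e_2)g_3,\qquad\psi''=-a_3(e_1-e_3)g_2.$$
Since $\langle\psi',\psi''\rangle=a_2a_3D_1\ge0$, we have $(\|\psi'\|+\|\psi''\|)^2\le2\|\psi\|^2$. Replace $g_2$ and $g_3$ in this representation and apply (D.3) to each term. The result satisfies
$$\|\psi-\tilde\psi\|^2\le\frac{4\delta^3}{3(1+\delta)^2}\|\psi\|^2.$$
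Together with (D.4), this proves (c).

### D.4 Part (b)

Choose a smooth, compactly supported $u$ such that $M(y)=\mathrm Eu(y+\zeta+e_2)$ has $M'''(0)\ne0$. Enlarge (1) by one parameter $t$, recording $X_2+tu(X_2)$ in place of $X_2$. For small $t$, this is a smooth change of scale. The enlarged model is regular, and it lies in $\mathcal S$ near $F$ because $\|b_j/B_j\|_{BV}<1$.

Let $p$ be the density of $X$ given $A$. The new score is $S=-u'(X_2)-u(X_2)\,\partial_2\log p$, whose norm is bounded for $|\gamma|\le1$.

Under the change of scale, the terms of $\psi$ with $l=2$ keep mean zero. For $l\ne2$, we have $\mathrm E\{u(X_2)g_l\}=\mathrm E\{u(X_2)(\xi-\gamma\zeta/2)\}$. Differentiating the mean of $\psi$ and using Gaussian integration by parts,
$$\begin{aligned}\langle\psi,S\rangle&=a_2\Big[\frac{M(\gamma/2)-M(-\gamma/2)}2-\frac\gamma4\{M'(\gamma/2)+M'(-\gamma/2)\}\Big]\\&=-a_2M'''(0)\gamma^3/24+O(|\gamma|^5).\end{aligned}$$

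Let $V_0$ be the squared norm of the projection of $\varphi$ onto $\mathcal T+\mathrm{span}(S)$. Since $\varphi-\psi\in\mathcal T$ and $\psi\perp\mathcal T$,
$$V_0\ge V_{\rm SEM}(\gamma)+\langle\psi,S\rangle^2/\|S\|^2.$$
The coefficient $a_2$ is bounded away from zero for small $\gamma$, so the last term is at least $C_2\gamma^6$ when $|\gamma|\le\gamma_0$. Applying Lemma A.2 to the one-dimensional submodel whose score is this projection proves (b). ∎
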